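\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\res}{\upharpoonright}
\newcommand{\Sc}{\mathcal S}
\newcommand{\LOG}{\mathrm{LOG}}
\newcommand{\PLOG}{\mathrm{PLOG}}
\newcommand{\POLY}{\mathrm{POLY}}
\newcommand{\BPS}{\mathrm{BPS}}
\newcommand{\FPSPACE}{\mathrm{FPSPACE}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Bounded randomness for on-line machines with small space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Buss, Cenzer and Remmel showed that bounded randomness for polynomial
space can be defined equivalently by (1) Martin-L\"of tests,
(2) compression, and (3) martingales. We extend this equivalence,
without unproved assumptions, to machines which read their input once
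and use polylogarithmic space. Here compression is by an on-line
encoder. We show that an encoder is needed: on-line decompressors alone
give a different notion at every subpolynomial space bound. We raise the
capital obtained from level $n$ of a test from $2^{n/3}$ to
$2^{n-n^\epsilon}$, for any $\epsilon>0$, and prove that this is optimal
for polynomial space. For logarithmic space, the on-line equivalence
holds if promise problems in probabilistic linear space can be
derandomized. When tests are widened to allow arbitrary rare states,
this condition is necessary and sufficient.
\end{abstract}

\maketitle

\section{Introduction}

Algorithmic randomness offers three reasons for calling an infinite
binary sequence random: it passes statistical tests, its initial
segments have no short descriptions, and no gambler grows rich by
betting on its bits. The agreement of these approaches is a basic fact
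of the classical theory; see~\cite{DH}. The proofs rely on search and
counting, so it is natural to ask how little computing power they need.

Buss, Cenzer and Remmel~\cite{BCR} studied this question for
\emph{bounded} randomness, where evidence against a real $X$ must arrive
on schedule. For polynomial space the schedule is a polynomially bounded
function~$f$. The evidence may be that, for all $n$, the string
$X\res f(n)$ lies in a test set of measure at most $2^{-n}$, or has a
description of length at most $f(n)-n$, or gives a martingale capital at
least $2^n$. Their Theorems 3.9 and~3.11 show that the three conditions
define one notion, called $\BPS$ randomness. The constructions enumerate
the strings of a test set, and use space at least linear in the length
of those strings. On-line computation is mentioned in~\cite{BCR} as a
subject for later work.

This paper proves the equivalence for on-line machines, which read $X$
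once from left to right, with exponentially less memory.
Theorem~\ref{main} says that tests, lossless compressors, compressors
with an on-line inverse, and martingales define the same random reals.
It applies to every scale of space bounds which is closed under
multiplication by $\log n$. The least such scale is polylogarithmic
space. At polynomial space an on-line machine can store its input, and
the notion is exactly $\BPS$ randomness.

The theorem is also quantitatively stronger. The martingale
of~\cite{BCR} obtains capital $2^i$ from level $3i-1$ of a test. Ours
obtains $2^{n-n^\epsilon}$ from level $n$, for any given $\epsilon>0$
and all large $n$. Theorem~\ref{sharp} shows that for polynomial space
the loss $n^\epsilon$ cannot be reduced to $n^{o(1)}$.

One of the definitions needs care. Kolmogorov complexity refers only to
a decompressor, and polynomial space can find descriptions by exhaustive
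search. Theorem~\ref{separation} shows that there is no substitute for
this search in subpolynomial space: there is a real which passes all
such on-line tests, yet has short descriptions for an on-line
decompressor in logarithmic space.

Logarithmic space calls for a different argument. We cannot compute the
exponentially small probabilities in a test with the recursion used for
larger bounds, and sampling does not detect them. We instead cut a
computation into rounds, each ending in an event of inverse polynomial
probability. This proves the equivalence for logarithmic space, provided
that promise problems in probabilistic linear space can be derandomized.
Theorem~\ref{logthm} also proves the converse for a wider kind of test,
in which the evidence against $X$ is any very unlikely state of the
machine. We do not prove the converse for ordinary tests.

Several related equivalences are known. Sureson~\cite{Su} proved an
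analogue of the theorem of~\cite{BCR} for Schnorr randomness, again for
polynomial space and for primitive recursive functions. Hitchcock and
Vinodchandran~\cite{HV} characterized polynomial space dimension by
Kolmogorov complexity. Nandakumar, Pulari, Akhil and Sarma~\cite{NPAS}
showed that this characterization fails for polynomial time if one-way
functions exist. For finite automata, gambling was studied by Schnorr
and Stimm~\cite{SS} and lossless compression by Ziv and
Lempel~\cite{ZL}. Finite-state gamblers, compressors and decompressors
all define the same dimension~\cite{DLLM,DM}. Dimension measures savings
proportional to the length of the input, whereas a bounded test may
certify only $t^\delta$ bits out of~$t$. On-line compressors with
polylogarithmic space were studied by Mayordomo, Moser and
Perifel~\cite{MMP}. Huynh~\cite{Hu} ranked one-way logarithmic space
languages by counting paths, and Trevisan, Vadhan and
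Zuckerman~\cite{TVZ} compressed sources sampled in logarithmic space
using polynomial time. The tools we borrow are credited where they are
used.

Section~\ref{sec:online} gives the definitions, proves their
equivalence, and treats the rate of success and decompressors.
Section~\ref{sec:log} concerns logarithmic space.
Section~\ref{sec:conclusion} lists some remaining questions.

\section{On-line bounded randomness}\label{sec:online}

A \emph{real} is an element of $\{0,1\}^\omega$. We write $X\res t$ for
the first $t$ bits of $X$, and $\emptyset$ for the empty string. For
$G\subseteq\{0,1\}^t$, let $\mu(G)=2^{-t}|G|$. Logarithms are to base~2,
and $\lg n=\lceil\log(n+2)\rceil$.

\subsection{Space scales and automata}

\begin{definition}
A \emph{scale} is a nonempty countable set $\Sc$ of nondecreasing,
polynomially bounded functions on $\mathbb N$ such that:
\begin{enumerate}
\item each $s\in\Sc$ satisfies $s(n)\ge\lg n$, and $s(n)$ is computable
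from $n$ in space $O(s(n))$;
\item for $s,s'\in\Sc$ and $c\ge1$, some member of $\Sc$ bounds
$c\,(s+s')((n+2)^c)$.
\end{enumerate}
The scale is \emph{log-closed} if, for each $s\in\Sc$, some member
bounds $s(n)\lg n$. It is \emph{subpolynomial} if each member is
$n^{o(1)}$.
\end{definition}

The main examples, with $c$ ranging over the positive integers, are
\[
\LOG=\{c\lg n\},\qquad \PLOG=\{c(\lg n)^c\},\qquad \POLY=\{(n+2)^c\}.
\]
The first two are subpolynomial and the last two are log-closed.

A function of a number $t$, written in binary, and possibly of other
arguments is computable \emph{within $\Sc$} if it is computable in work
space $s(t)$ for some $s\in\Sc$. A \emph{rate} is a strictly increasing,
polynomially bounded function $f:\mathbb N\to\mathbb N$ computable
within~$\Sc$. In particular, $f(n)\ge n$.

An \emph{$\Sc$-automaton} consists of a bound $s\in\Sc$, sets of states
$Q_t=\{0,1\}^{s(t)}$, an initial state in $Q_0$, and transition
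functions $\delta_t:Q_t\times\{0,1\}\to Q_{t+1}$ computable
within~$\Sc$. We write $q(x)\in Q_{|x|}$ for the state reached on~$x$.
This is just a Turing machine with a one-way input tape, observed
between input bits. The automaton \emph{outputs} a function $F$ if
$F(x)$ is computable within $\Sc$ from $t=|x|$ and $q(x)$.

\subsection{Three definitions for on-line randomness}

\subsubsection{Martin-L\"of randomness}

An \emph{$\Sc$-test} consists of a rate $f$ and an $\Sc$-automaton which
outputs ``accept'' or ``reject'', such that the set $G_n$ of accepted
strings of length $f(n)$ has $\mu(G_n)\le2^{-n}$ for every~$n$. One
automaton serves all levels; it is not told $n$ in advance. A real $X$
\emph{fails} the test if $X\res f(n)\in G_n$ for all~$n$.

\begin{definition}
$X$ is \emph{Martin-L\"of $\Sc$-random} if it fails no $\Sc$-test.
\end{definition}

\subsubsection{Compression and Kolmogorov randomness}

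An \emph{$\Sc$-transducer} is an $\Sc$-automaton which emits a string at
each transition, and a closing string when its input ends. These strings
are computable within $\Sc$ from the time $t$, the state and the input
bit, if any, and have length polynomial in~$t$. The value of the
transducer is their concatenation.

A \emph{compressor} is a transducer $C$ which is one-to-one on each set
$\{0,1\}^t$. It is a \emph{coder} if some $\Sc$-transducer $M$ satisfies
$M(C(x))=x$ for all~$x$. We say that $C$ \emph{compresses} $X$ if there
is a rate $f$ with $|C(X\res f(n))|\le f(n)-n$ for all~$n$. For a
transducer $M$, let $C_M(x)$ be the least length of a string $\sigma$
with $M(\sigma)=x$.

\begin{definition}
$X$ is \emph{compression $\Sc$-random} if no $\Sc$-compressor
compresses it, and \emph{code $\Sc$-random} if no $\Sc$-coder does. It
is \emph{Kolmogorov $\Sc$-random} if there are no $\Sc$-transducer $M$
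and rate $f$ with $C_M(X\res f(n))\le f(n)-n$ for all~$n$.
\end{definition}

\subsubsection{Martingale randomness}

An \emph{$\Sc$-martingale} is given by an $\Sc$-automaton which outputs
a dyadic rational $\beta(x)\in[0,1]$, its \emph{bet}, having at most
$s(|x|)$ bits for some $s\in\Sc$. Its capital is defined by
\[
d(\emptyset)=1,\qquad d(x1)=2\beta(x)d(x),\qquad
d(x0)=2(1-\beta(x))d(x).
\]
It \emph{succeeds} on $X$ if there is a rate $f$ with
$d(X\res f(n))\ge2^n$ for all~$n$.

\begin{definition}
$X$ is \emph{martingale $\Sc$-random} if no $\Sc$-martingale succeeds
on it.
\end{definition}

\subsection{Equivalences}

Our main result is the following.

\begin{theorem}\label{main}
Let $\Sc$ be a log-closed scale, such as $\PLOG$ or $\POLY$. The
following are equivalent for a real $X$.
\begin{enumerate}
\item $X$ is Martin-L\"of $\Sc$-random.
\item $X$ is compression $\Sc$-random.
\item $X$ is code $\Sc$-random.
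\item $X$ is martingale $\Sc$-random.
\end{enumerate}
The implications $(1)\Rightarrow(2)\Rightarrow(3)\Rightarrow(4)$ hold
for every scale.
\end{theorem}

We prepare the proof with a lemma and two conversions. Throughout,
$\eta_t$ denotes the largest power of $2$ not exceeding $1/(8(t+2)^2)$.
Thus $\eta_t\le1/32$ and $\prod_{t\ge0}(1-4\eta_t)\ge1/2$. A positive
function $V$ on strings is a \emph{supermartingale} if
$V(x)\ge(V(x0)+V(x1))/2$ for all $x$.

\begin{lemma}\label{bets}
Let $V$ be a positive supermartingale with $V(\emptyset)\le1$. Suppose
that an $\Sc$-automaton outputs a dyadic rational
$\tilde\beta(x)\in[0,1]$, with $O(\lg|x|)$ bits, which is within
$\eta_{|x|}$ of
\[
\beta^*(x)=\frac{V(x1)}{V(x0)+V(x1)}.
\]
Then some $\Sc$-martingale $d$ satisfies $d(x)\ge V(x)/2$ for all $x$.
\end{lemma}

\begin{proof}
Write $\eta=\eta_{|x|}$ and bet $\beta=\eta+(1-2\eta)\tilde\beta$. Then
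$\beta\ge(1-2\eta)\beta^*$ and $1-\beta\ge(1-2\eta)(1-\beta^*)$. Hence
$d(xb)/d(x)\ge(1-2\eta)V(xb)/V(x)$ for each bit~$b$. Now multiply these
inequalities.
\end{proof}

The first conversion turns a test into a martingale. As in~\cite{BCR},
we add up one strategy for each level and delay the start of the higher
levels. An on-line machine cannot record the separate winnings of so
many strategies, so we arrange that the sum depends only on the current
state.

\begin{theorem}\label{rate}
Let $\Sc$ be log-closed, let $(G_n)$ be an $\Sc$-test with rate $f$, and
let $\epsilon>0$. There are an $\Sc$-martingale $d$ and a number $n_0$
such that
\[
d(X\res f(n))\ge2^{n-n^\epsilon}
\]
for all $n\ge n_0$ and all $X$ which fail the test.
\end{theorem}

\begin{proof}
Call $x$ \emph{alive} if $x\res f(n)\in G_n$ whenever $f(n)\le|x|$. Add
a bit to the states of the automaton to record this. Let $p_n(x)$ be the
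probability that a uniformly chosen extension of $x$ of length
$\max(|x|,f(n))$ is alive. Then $p_n(x)\ge(p_n(x0)+p_n(x1))/2$, and
$p_n(x)$ depends only on $n$, $|x|$ and $q(x)$.

Fix an integer $a>1/\epsilon$, and put $r(n)=\lceil n^{1/a}\rceil$. For
$n\ge1$ define
\[
V_n(x)=\begin{cases}1&\text{if }|x|<r(n),\\
2^{n-r(n)}p_n(x)&\text{if }|x|\ge r(n).\end{cases}
\]
If $|x|=r(n)$, then $p_n(x)\le2^{r(n)}\mu(G_n)$, so $V_n(x)\le1$. Thus
$V_n$ satisfies the supermartingale inequality. Let
$V=\sum_{n\ge1}V_n/(n(n+1))$. For $|x|=t$ we have
\begin{equation}\label{V}
V(x)=\frac1{t^a+1}+\sum_{n=1}^{t^a}\frac{2^{n-r(n)}p_n(x)}{n(n+1)}.
\end{equation}
So $V$ is positive and $V(\emptyset)=1$. If $X$ fails the test, then
$V(X\res f(n))\ge2^{n-r(n)}/(n(n+1))$, which exceeds
$2^{n-n^\epsilon+1}$ for all large~$n$. By Lemma~\ref{bets}, it remains
to compute $V(x0)$ and $V(x1)$ within $\Sc$, to relative error
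$\eta_t/8$.

We use the recursion of Savitch~\cite{Sa}; compare~\cite{BCP}. Let
$N=f((t+1)^a)$, and let $s=s(N)$ bound the length of the states up to
time~$N$. Write $P(i,u;j,v)$ for the probability that uniform input bits
lead from state $u$ at time $i$ to state $v$ at time~$j$. For $j-i\le1$
this is computed directly. Otherwise, with $k=\lfloor(i+j)/2\rfloor$,
\[
P(i,u;j,v)=\sum_{w\in Q_k}P(i,u;k,w)\,P(k,w;j,v).
\]
Evaluate this recursively in floating point, with an $m$-bit mantissa,
an $O(\lg N)$-bit exponent, and zero represented exactly. There are no
subtractions. Each rounding changes the logarithm of a nonzero value by
at most $\xi=2^{2-m}$. By induction, the error in the logarithm of
$P(i,u;j,v)$ is at most $(j-i-1)(2^s+1)\xi$ for $j>i$.

Each $p_n(xb)$ which is needed is either $0$, $1$, or a sum of at most
$2^s$ such probabilities. The sum in~\eqref{V} has at most $N$ terms.
The total relative error is therefore $O(N2^s\xi)$, and
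$m=s+O(\lg N)$ suffices. The recursion has depth $O(\lg N)$ and stores
$O(s)$ bits at each level. So it uses space $O(s(N)\lg N)$, plus the
space for computing $f$ and one transition. Since $N$ is polynomial in
$t$ and $\Sc$ is log-closed, this is within~$\Sc$.
\end{proof}

The second conversion is arithmetic coding with finite precision, as in
Witten, Neal and Cleary~\cite{WNC}. We give the details because both the
space and the accumulated rounding loss must be controlled.

\begin{proposition}\label{coding}
Let $\Sc$ be any scale. For each $\Sc$-martingale $d$ there is an
$\Sc$-coder $C$ with $|C(x)|\le|x|-\frac12\log d(x)+6$ whenever
$d(x)>0$.
\end{proposition}

\begin{proof}
Replace the bet $\beta$ by $\beta'=\frac14+\frac12\beta\in
[\frac14,\frac34]$. Since $(1+z)/2\ge\sqrt z$, the new capital satisfies
$d'\ge\sqrt d$.

Define half-open intervals $I(x)$, starting with $I(\emptyset)=[0,1)$.
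For $|x|=t$, let $g(x)$ be the largest power of $2$ not exceeding
$\eta_t|I(x)|$. Take the point which divides $I(x)$ in the ratio
$(1-\beta'(x)):\beta'(x)$, round it to a nearest multiple of $g(x)$, and
cut there. The left part is $I(x0)$ and the right part is $I(x1)$.
Rounding changes each length by a fraction at most $4\eta_t$. Hence
\[
\tfrac15\le\frac{|I(xb)|}{|I(x)|}\le\tfrac45,
\qquad |I(x)|\ge2^{-t-1}d'(x).
\]
The function $g$ does not increase along extensions, so the endpoints of
$I(x)$ are multiples of $g(x)$. The exponent of $g(x)$ and the integer
$|I(x)|/g(x)\le2/\eta_t$ take $O(\lg t)$ bits, and can be maintained
on-line. Let $J(\sigma)$ be the half-open dyadic interval named by the
binary digits~$\sigma$.

\emph{The encoder.} After reading $x$, it has emitted the longest string
$w(x)$ with $I(x)\subseteq J(w(x))$. The midpoint of $J(w(x))$ is then
interior to $I(x)$. The encoder stores $|w(x)|$ and the distances from
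this midpoint to the endpoints of $I(x)$, in units of $g(x)$. Any
multiple of $g(x)$ in $I(x)$ is within $2/\eta_t$ units of the midpoint.
Written with $\log(1/g(x))$ digits, it thus has the form $w(x)10^kv$ or
$w(x)01^kv$, where $|v|=O(\lg t)$ and $k=O(t+1)$. The string $w(xb)$ is
the longest common prefix of the expansions of the first and last such
multiples in $I(xb)$. So the new digits can be emitted, and the stored
numbers updated, with $O(\lg t)$ additional space.

When the input ends, the encoder extends $w(x)$ to the first string
$\sigma$ of length $\lceil\log(1/|I(x)|)\rceil+1$ with
$J(\sigma)\subseteq I(x)$. Such a string exists, and the left endpoint
of $J(\sigma)$ is a multiple of $g(x)$, so it can be written as above.
Let $y(\sigma)$ be the longest string $y$ with
$J(\sigma)\subseteq I(y)$. Since $|J(\sigma)|>|I(x)|/4$ and
$(4/5)^7<1/4$, the string $y(\sigma)$ extends $x$ by $j\le6$ bits. The
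encoder finds $j$ by simulating at most seven more steps, and appends it
as three bits. In all, $|C(x)|\le\log(1/|I(x)|)+5$, which gives the
stated bound.

\emph{The decoder.} It holds back its last three input bits. If $\sigma$
is the rest of the input so far, it follows $y=y(\sigma)$, emitting all
but the last six bits of~$y$. At the end it emits those that remain,
except for the last~$j$. It stores the state of the martingale on $y$,
the data for $I(y)$, and the offset of $J(\sigma)$ within $I(y)$. The
cut point of $I(y)$ is a multiple of $g(y)$ and is interior to
$J(\sigma)$. Hence $|J(\sigma)|>g(y)$, and the offset is an integer of
$O(\lg|y|)$ bits in units of $g(y)$. On a new input bit, the decoder
halves $J(\sigma)$ and extends $y$ for as long as this interval fits in
a child of $I(y)$. Finally, $|y|\le4|\sigma|$ because
$(4/5)^{|y|}\ge2^{-|\sigma|}$. Thus the decoder is an $\Sc$-transducer,
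and it maps $C(x)$ to~$x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
$(1)\Rightarrow(2)$: Suppose $C$ compresses $X$ with rate $f$. Let $G_n$
consist of the strings $x$ of length $f(n+1)$ with
$|C(x)|\le f(n+1)-n-1$. Since $C$ is one-to-one on these strings,
$\mu(G_n)<2^{-n}$. An automaton recognizes these sets by running $C$ and
counting its output. So $X$ fails an $\Sc$-test.

$(2)\Rightarrow(3)$ is immediate.

$(3)\Rightarrow(4)$: If $d$ succeeds on $X$ with rate $f$, the coder of
Proposition~\ref{coding} compresses $X$ with rate $n\mapsto f(2n+12)$.

$(4)\Rightarrow(1)$: This is the only step which needs $\Sc$ to be
log-closed. If $X$ fails a test with rate $f$, apply Theorem~\ref{rate}
with $\epsilon=1/2$ and $n_0\ge4$. The martingale succeeds with rate
$n\mapsto f(2n+n_0)$.
\end{proof}

\begin{corollary}\label{poly}
For $\Sc=\POLY$, the four conditions of Theorem~\ref{main} are
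equivalent to Kolmogorov $\POLY$-randomness and to $\BPS$ randomness.
\end{corollary}

\begin{proof}
A $\POLY$-automaton can store its input. Thus, after padding strings to
a common length at each level, $\POLY$-tests are the polynomial space
tests of~\cite{BCR}. A real compressed by a coder is not Kolmogorov
random. Conversely, suppose $C_M(X\res f(n))\le f(n)-n$ for all~$n$. The
strings of length $f(n+1)$ with $C_M\le f(n+1)-n-1$ can be recognized by
exhaustive search, and they form a $\POLY$-test which $X$ fails.
\end{proof}

\subsection{The rate of success}

For polynomial space, Theorem~\ref{rate} is best possible. This remains
true against all martingales in $\FPSPACE$, the class of polynomial
space functions with polynomially long output. The proof is a delayed
diagonalization in the manner of Ladner~\cite{La}.

\begin{theorem}\label{sharp}
There are a $\POLY$-test with rate $f(n)=2n$ and a real $X$ failing it
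with the following property. For every $\FPSPACE$ martingale $d$ with
$d(\emptyset)=1$, there is $\epsilon>0$ such that
$d(X\res2n)\le2^{n-n^\epsilon}$ for infinitely many~$n$.
\end{theorem}

\begin{proof}
List machines $M_1,M_2,\ldots$ so that each $\FPSPACE$ function is
computed by some $M_e$ in space $(|x|+2)^e$, output included. Cut off
runs which loop or exceed this bound. Then $M_e(x)$ can be simulated in
space polynomial in $(|x|+2)^e$, for a polynomial independent of~$e$.
Let $e_i$ be one more than the exponent of $2$ in $i$, so each positive
integer occurs infinitely often. Put $N_1=1$ and
\[
T_i=(6N_i+2)^{e_i},\qquad n_i=T_i+2N_i,\qquad N_{i+1}=(2n_i+2)^{e_i}.
\]

Set $X(p)=0$ if $p$ is in none of the intervals $[2N_i,2n_i)$, or if $p$
is an even number in some $[2N_i,2T_i)$. For any other
$p\in[2N_i,2n_i)$, let $X(p)$ be a bit $b$ minimizing
$M_{e_i}((X\res p)b)$. Choose $0$ in a tie or if the outputs are not
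numbers. By the choice of $N_i$ and $T_i$, the string $X\res6N_i$ is
computable in space polynomial in $T_i$, uniformly in~$i$.

Each level $n\ge1$ of the test checks one more position $P(n)<2n$. If
$n=T_i+j$ with $1\le j\le2N_i$, let $P(n)=2N_i+2j-1<6N_i$. Otherwise let
$P(n)=2n-2$, where $X$ is zero. These positions are distinct, and
$X(P(n))$ is computable in space polynomial in~$n$. Let $G_n$ consist of
the strings of length $2n$ which agree with $X$ at $P(1),\ldots,P(n)$.
This is a $\POLY$-test, and $X$ fails it.

Suppose $M_e$ computes the martingale $d$, and $e_i=e$. We have
$d(X\res2N_i)\le2^{2N_i}$. From there until time $2n_i$, the capital at
most doubles at each of the $T_i-N_i$ prescribed zeros, and does not
increase elsewhere. So $d(X\res2n_i)\le2^{T_i+N_i}=2^{n_i-N_i}$. For all
large $i$ with $e_i=e$ we have $N_i\ge n_i^{1/(e+1)}$.
\end{proof}

\subsection{Decompressors alone}

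We now show that the Kolmogorov part of Corollary~\ref{poly} fails for
every subpolynomial scale. A decompressor can be told which part of a
long string to remember, while a test cannot. The estimate used is the
standard entropy bound for the index problem in one-way communication;
see~\cite{KNR}.

\begin{theorem}\label{separation}
Let $\Sc$ be a subpolynomial scale. There is a Martin-L\"of
$\Sc$-random real which is not Kolmogorov $\LOG$-random, and hence not
Kolmogorov $\Sc$-random.
\end{theorem}

\begin{proof}
Choose $X$ at random, in epochs $e=1,2,\ldots$. Epoch $e$ has $2^e$
independent blocks of the form
\[
r_1r_2\cdots r_J\,r_I,\qquad J=2^{4e},
\]
where $r_1,\ldots,r_J\in\{0,1\}^{5e}$ and $I\in\{1,\ldots,J\}$ are
independent and uniform. Epoch $e$ ends at a time $t_e=2^{O(e)}$.

Describe each block by the $4e$ bits of $I$, followed by
$r_1\cdots r_J$. A $\LOG$-transducer decodes this by copying the input
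and remembering $r_I$. Each block saves $e\ge1$ bits. Taking $f(n)$ to
be the end of the $n$th block shows that $X$ is never Kolmogorov
$\LOG$-random.

Fix an $\Sc$-test with rate $f$. For all large $e$, its states during
epoch $e$ have at most $2^e$ bits. Fix its state at the start of a block
in such an epoch, and let $Z$ be its state after $r_1\cdots r_J$. Since
the $r_i$ are independent, their mutual informations with $Z$ satisfy
\[
\sum_{i=1}^J\mathrm I(r_i;Z)\le\mathrm H(Z)\le2^e.
\]
Let $U\in\{0,1\}^{5e}$ be uniform and independent of $Z$. By Pinsker's
inequality and concavity of the square root, $(Z,r_I)$ and $(Z,U)$ have
total variation distance at most $\sqrt{2^e/J}=2^{-3e/2}$.

Take $e_0$ large. Replace the blocks after epoch $e_0$ which begin
before time $f(n)$ by uniform strings, one at a time from right to left.
A replacement in epoch $e$ changes the probability of acceptance at time
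$f(n)$ by at most $2^{-3e/2}$. After all the replacements, that
probability is at most $2^{t_{e_0}}\mu(G_n)$. Therefore
\[
\Pr[X\res f(n)\in G_n]\le2^{t_{e_0}-n}+\sum_{e>e_0}2^{-e/2}.
\]
Let $n\to\infty$ and then $e_0\to\infty$. We see that $X$ fails the test
with probability zero. There are countably many tests, so $X$ is almost
surely Martin-L\"of $\Sc$-random.
\end{proof}

\section{Logarithmic-space bounded randomness}\label{sec:log}

The scale $\LOG$ is not log-closed, and the recursion in
Theorem~\ref{rate} would take space $O(\log^2t)$. In this section we
avoid that cost under the following hypothesis.
\begin{quote}
(D) Every promise problem which is solved with error at most $1/3$ by a
probabilistic linear space machine, halting on all paths, is solved by a
deterministic linear space machine.
\end{quote}
By padding, (D) follows from the promise version of
$\mathrm{BPL}=\mathrm L$. Under (D), the acceptance probability of such
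a machine on input $y$ can be computed to within $2^{-k}$ in
deterministic space $O(|y|+k)$. Indeed, $2^{O(k)}$ trials distinguish
probability at most $j2^{-k-1}$ from probability at least
$(j+1)2^{-k-1}$. We derandomize this comparison and run it for each~$j$.

To obtain an exact characterization, we let the accepting state of a
test, and the time at which it occurs, depend on the real. For an
automaton $A$, let
\[
\pi_A(x)=\mu\{y\in\{0,1\}^{|x|}:q(y)=q(x)\}.
\]

\begin{definition}
$X$ is \emph{state random} if there are no $\LOG$-automaton $A$ and
polynomial $f$ such that, for every $n$, some $t\le f(n)$ satisfies
$\pi_A(X\res t)\le2^{-n}$.
\end{definition}

If $X$ fails a $\LOG$-test with automaton $A$ and rate $f$, then
$\pi_A(X\res f(n))\le\mu(G_n)\le2^{-n}$. So every state random real is
Martin-L\"of $\LOG$-random.

\begin{theorem}\label{logthm}
The following are equivalent.
\begin{enumerate}
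\item Hypothesis {\rm(D)} holds.
\item For every $\LOG$-automaton $A$ and $0<\epsilon<1$, there are a
$\LOG$-martingale $d$ and a constant $k$ such that, for every string $x$
and every prefix $x'$ of $x$,
\[
d(x)\ge\frac{\pi_A(x')^{-(1-\epsilon)}}{(|x|+2)^k}.
\]
\item Every martingale $\LOG$-random real is state random.
\end{enumerate}
When they hold, state randomness and the four notions of
Theorem~\ref{main} for $\Sc=\LOG$ coincide.
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$: We cut the run of $A$ whenever its current segment
has become unlikely, much as in Tunstall's parsing~\cite{Tu}, but using
the probabilities of states in place of those of strings.

Let $N_j=2^{2^j}$ for $j\ge0$, and $N_{-1}=0$. \emph{Phase $j$} runs
from time $N_{j-1}$ to its \emph{horizon} $N=N_j$. Choose $c$ so that,
for all $N\ge2$, the automaton has at most $N^c$ states at each time up
to~$N$. Choose an integer $b$ with $\epsilon b\ge c+5$. In a phase with
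horizon $N$, put
\[
\theta=N^{-b},\qquad\rho=3N^{c+1}\theta.
\]

Each phase is divided into \emph{rounds}. Suppose a round starts at time
$\tau$ in state~$u$. For $\tau<t\le N$ and $v\in Q_t$, use (D) to
estimate the transition probability $P(\tau,u;t,v)$ to within~$\theta$.
This takes deterministic space $O(\lg N)$. Call the pair $(t,v)$
\emph{rare} if the estimate is at most $2\theta$. Thus a rare pair has
probability at most $3\theta$, and every other pair has probability
greater than~$\theta$. The round ends at the first rare pair which the
run meets, and is then called \emph{complete}. If there is none, it ends
at the horizon. The next round begins where this one ends. Each phase
has at most one incomplete round, counting a round still in progress.

During a round, let $h(x)$ be the probability that the round will be
complete, given that the input begins with $x$ and continues uniformly.
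At the start of the round, $h\le N\cdot N^c\cdot3\theta=\rho$ by a union
bound. The \emph{value} of the round at $x$ is
\[
\frac{h(x)+\rho}{2\rho}.
\]
It obeys the martingale equation until the round ends. It starts at a
number at most $1$, and is never less than $1/2$. If the round is
complete, its final value is at least
\begin{equation}\label{gain}
\frac1{2\rho}=\frac{N^{b-c-1}}6\ge(2N^b)^{1-\epsilon},
\end{equation}
since $N^{\epsilon b-c-1}\ge16$. Let $V(x)$ be the product of the values
of all rounds begun before time $|x|$, each taken at its end or, if it
is still in progress, at~$x$. Then $V$ is a positive supermartingale
with $V(\emptyset)=1$.

The ratio in Lemma~\ref{bets} involves only the round containing the
next step:
\[
\beta^*(x)=\frac{h(x1)+\rho}{h(x0)+h(x1)+2\rho}.
\]
Our automaton stores $N$, $\tau$, $u$ and $q(x)$. Each of $h(x0)$ and
$h(x1)$ is the acceptance probability of a machine which runs $A$ on
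coin tosses and calls the deterministic test for rarity. That machine
uses space $O(\lg N)$. A second use of (D) computes both numbers to
within $\rho\eta_{|x|}/4$ in space $O(\lg N)$. This determines
$\beta^*(x)$ to the accuracy required. Since $N\le(|x|+2)^2$,
Lemma~\ref{bets} gives a $\LOG$-martingale $d\ge V/2$.

It remains to bound $V$. Consider any round of the run on $x'$, complete
or not. One step before its last pair, the run is at the starting pair
or at a pair which is not rare. So the transition from the first pair of
the round to the last has probability at least $\theta/2$. A uniform
string which passes through the same states as $x'$ at the ends of all
these rounds finishes in state $q(x')$. By the Markov property,
\[
\pi_A(x')^{-1}\le\prod_{\text{complete rounds of }x'}2N^b
\ \cdot\prod_{\text{phases of }x}2N^b,
\]
where $N$ is the relevant horizon in each factor. Every complete round
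of $x'$ is also a complete round of~$x$. Further complete rounds have
value at least $1$, and each phase has at most one other round, of value
at least $1/2$. By~\eqref{gain},
\[
V(x)\ge\pi_A(x')^{-(1-\epsilon)}\prod_{\text{phases of }x}(4N^b)^{-1}.
\]
The product of the horizons is at most the square of the last one, and
so at most $(|x|+2)^4$. Since $4N^b\le N^{b+2}$, statement (2) follows
with $k=4b+9$.

\smallskip
$(2)\Rightarrow(3)$: Suppose $A$ and $f$ show that $X$ is not state
random. We may take $f$ to be strictly increasing, with natural number
coefficients. For $\epsilon=1/2$, statement (2) gives
$d(X\res f(n))\ge2^{n/4}$ for all $n$ beyond some~$n_0$. So $d$ succeeds
with rate $n\mapsto f(4n+n_0)$.

\smallskip
$(3)\Rightarrow(1)$: The plan is to simulate coin tosses by bits on
which a suitable martingale gains nothing. We check the resulting
estimates with the local consistency test of Cheng and Hoza~\cite{CH}.

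Fix a probabilistic machine as in (D). Include its input and a step
counter in its configurations, and code those for input $y$ by strings
of length $\ell=O(|y|)$. We may assume that every string $v$ is either
terminal, accepting or rejecting, or has two equally likely successors
$v^0,v^1$ of the same length, computable in space $O(|v|)$. The counter
makes the successor graph acyclic; meaningless strings are rejecting
terminals. Thus a walk from $v$ ends within $2^{|v|}$ steps. Let $p(v)$
be its probability of acceptance.

Define a $\LOG$-automaton $A$ which works in epochs $e=1,2,\ldots$. In
epoch $e$ it performs one \emph{experiment} for each $v$ with
$|v|\le e$. The experiment makes $2^e$ walks from $v$, allotting $2^e$
input bits to each, and counts those which accept. The count is part of
the state when the experiment ends. The state also records the length of
the current run of zeros in the input. Epoch $e$ has length at least
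$2^e$ and ends at a fixed time $t_e\le2^{3e+2}$; put $t_0=0$.

Call epoch $e$ of a real \emph{faulty} if, in one of its experiments,
the relative frequency of acceptance differs from $p(v)$ by more than
$2^{-e/5}$. By Hoeffding's inequality, the state at the end of that
experiment has probability at most
$2\exp(-2\cdot2^{3e/5})\le2^{-2^{e/2}}$. If epoch $e$ consists entirely
of zeros, the state at its end has probability at most $2^{-2^e}$. Since
$t_e\le2^{3e+2}$, we conclude:
\begin{quote}
$(*)$ A real in which every epoch is faulty or all zero is not state
random.
\end{quote}

Let $d$ be a $\LOG$-martingale and $u$ a string ending at an epoch
boundary. For $t_e\ge|u|$, define a real $Y_{d,u,e}$ as follows. It
begins with $u$ and continues with zeros until time~$t_e$. Each later
bit is $1$ if the bet of $d$ is at most $1/2$, and $0$ otherwise. The
capital does not increase on these later bits, so it never exceeds
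$2^{t_e}$.

We claim that there are $d$, $u$ and $k\ge2$ such that, for all large
$e$, one of the epochs $e+1,\ldots,ke$ of $Y_{d,u,e}$ is not faulty.
Suppose not. We build a real $X$ by finite extensions, treating in turn
each pair of a $\LOG$-martingale $d$ and a rate~$f$. Let $u$ be the part
already built. Choose $k\ge2$ with $f(t_e+1)\le t_{ke}$ for all
large~$e$. By supposition, there is such an $e$ for which all the epochs
$e+1,\ldots,ke$ of $Y_{d,u,e}$ are faulty. Extend $u$ to
$Y_{d,u,e}\res t_{ke}$. For $n=t_e+1$ this ensures that
$d(X\res f(n))<2^n$. The resulting $X$ is martingale $\LOG$-random, but
by $(*)$ it is not state random. This contradicts (3) and proves the
claim.

Fix $d$, $u$ and $k$ as in the claim. Given an input $y$, take
$e=5(\ell+4)+e_0$, where the constant $e_0$ makes $e$ large enough. For
$e<i\le ke$ and $|v|=\ell$, let $E_i(v)$ be the relative frequency in
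the experiment for $v$ in epoch $i$ of $Y_{d,u,e}$. We can compute
$E_i(v)$ in space $O(\ell)$, as often as we wish, by generating this
real with the automaton for $d$ and feeding it to~$A$.

Put $\gamma=2^{-\ell-4}$. Call $i$ \emph{consistent} if
\[
\bigl|E_i(v)-\tfrac12\bigl(E_i(v^0)+E_i(v^1)\bigr)\bigr|\le2\gamma
\]
for every nonterminal $v$ of length~$\ell$. This can be checked in space
$O(\ell)$. An epoch which is not faulty has all its errors at most
$2^{-i/5}\le\gamma$, and so is consistent. Hence a search finds a
consistent~$i$. We have $E_i(v)=p(v)$ for terminal~$v$. Induction on the
length of the longest walk from $v$ now gives
$|E_i(v)-p(v)|\le2\gamma2^\ell=1/8$ for all $v$ of length~$\ell$.
Comparing $E_i$ at the initial configuration with $1/2$ solves the
promise problem in deterministic linear space.

\smallskip
Finally, state randomness implies Martin-L\"of $\LOG$-randomness. The
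implications of Theorem~\ref{main} which hold for every scale lead from
there to martingale $\LOG$-randomness, and (3) closes the cycle.
\end{proof}

\section{Conclusions and future research}\label{sec:conclusion}

For on-line machines, the agreement of tests, encoders and martingales
extends from polynomial space down to polylogarithmic space, and under
(D) to logarithmic space. Descriptions without an encoder behave
differently at every subpolynomial scale.

Several questions remain. Does the equivalence of Martin-L\"of and
martingale $\LOG$-randomness already imply (D)? The automaton in our
converse does not know which outcomes of its experiments are unlikely,
so it does not supply a Martin-L\"of test. Under (D), our logarithmic
space martingales lose an arbitrarily small fixed fraction of the bits
certified by a test. Can this loss be made sublinear? It would also be
useful to have test and martingale descriptions of Kolmogorov
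$\PLOG$-randomness. Finally, our small-space proofs depend on one-way
access to the input, and we make no claim about machines which may
reread it.

\end{document}
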